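# Online Ranking with Unknown Verification Rates: Minimax Regret and the Need for Preemption

Claude

*Autonomous unpublished manuscript*

## Abstract

Ranking platforms use human verifiers to screen unfair feedback, and the existing scheduler for heterogeneous verifiers needs the rate of every verifier on every item. We determine how far this requirement can be removed for $K$ items and $N\le K$ verifiers, when feedback is always waiting. Let $z^*$ be the best verification rate that can be given to all items at once. With preemption, a scheduler that knows no rates collects $m$ verifications of every item in expected time at most $(\sqrt m+\sqrt{2N})^2/z^*$. This is worst-case optimal up to a universal constant. For linearly decreasing position weights, the minimax regret over systems with $z^*\ge z$ is $\Theta(\min\{T,\sqrt{T/z}+N/z\})$. Without preemption it is $\Theta(T)$, provided $N\ge2$ and $K\ge48$. We also determine both regrets when all rates have a positive floor, up to a factor $\sqrt{\log K}$ in the non-preemptive case. For other position weights, the bounds hold with explicit weight-dependent factors.

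## 1 Introduction

Online platforms rank products by their reviews, and some reviews are manipulated. Anonymous (n.d.), henceforth *the source paper*, models a platform that sends reviews to human verifiers. Its Deficit Hierarchical Elimination (DHE) policy solves a linear program for the max-min verification rate $z^*$ and tracks the solution without interrupting any verifier. The program takes all $NK$ verification rates as input. The case of unknown rates is left open.

Two difficulties arise in that case. First, the rates have no common scale, so an additive estimation error that is harmless for one item can be fatal for another. Second, a verifier who tries an unsuitable item may be occupied for a very long time. The source paper points out this danger, and a scheduler that does not know the rates cannot see it coming.

Our main contribution is a set of matching lower and upper bounds on what these difficulties cost. Suppose that $z^*\ge z$ and that every rate is at least $\nu$, where $0\le\nu\le Kz/N$. An even split of effort then gives every item rate at least $z_0=N\nu/K$. Write $F(t,r)=\min\{t,\sqrt{t/r}\}$ and $s\wedge t=\min\{s,t\}$. For $2\le N\le K$, $K\ge48$, linear position weights and queues that never empty, the minimax regret has the following order.

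| Scheduler | Minimax regret |
|---|---|
| Known rates, preemptive | $F(T,z)$ |
| Unknown rates, preemptive | $F(T,z)+F(T\wedge \frac Nz,\ z_0)$ |
| Unknown rates, non-preemptive | $F(T,z)+F(T\wedge \frac N{z_0},\ z_0)$, up to $\sqrt{\log K}$ |

Unknown rates thus create an initial period in which the platform learns only at the floor rate. With preemption, the length of this period is set by the optimal schedule. Without preemption, it is set by the slowest pairs, including pairs that the optimal schedule never uses.

Section 2 discusses earlier work and Section 3 gives the model. Sections 4 and 5 treat preemptive and non-preemptive verifiers, and Section 6 concludes. All proofs are in Appendix A.

## 2 Related Work

Verification as a defense against corrupted rewards was studied by Rangi et al. (2022), who limit the number of verified samples. The source paper adds ranking, queues and heterogeneous verifiers. Neither work learns how fast the verifiers are.

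Learning service rates is a central topic in queueing control (Krishnasamy et al., 2018; Yang et al., 2023; Choi et al., 2026), where the objectives are stability, queue length or holding cost. Two scheduling papers are closer to ours. Lindermayr et al. (2023) hide one fast machine among $N$ to prove an $\Omega(N)$ competitive ratio when speeds are unknown. Our lower bounds build on this idea, and our upper bound shows that the loss becomes additive when each job type recurs. Merlis et al. (2023) show that preemption helps in learning job types on one machine, with flow time as the objective. In our problem, round robin already attains rate $z^*$ with one verifier, and the difficulty comes from matching verifiers to items.

Harada et al. (2025) study bandit max-min fair allocation, in which goods and agents play the roles of our verifiers and items. For $T$ rounds with rewards in $[0,1]$, their guarantee has an additive error of at least order $N\sqrt T$. It is therefore informative only when $T$ exceeds $N^2/(z^*)^2$. Our guarantee is informative from time of order $N/z^*$, which is optimal, and it needs no bound on any rate.

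Our scheduler uses importance-weighted scores (Auer et al., 2002) and the reciprocal potential of Audibert and Bubeck (2010), also familiar from the barrier method of Batson et al. (2012). The new step couples $N$ such potentials through a maximum over items and chooses an update that leaves every term of the maximum unchanged. This removes all dependence on $K$.

## 3 Model and Objective

### 3.1 Problem Formulation

**Ranking System.** There are $K\ge2$ items with unknown qualities $\beta_j\in[0,1]$. Position $k$ is selected with probability $\alpha_k$, where $\alpha_1>\dots>\alpha_K\ge0$ and $\sum_k\alpha_k=1$.

**Feedback.** Each review of item $j$ has an independent true value $X\sim\mathrm{Ber}(\beta_j)$. With probability $\phi_j$ the review is unfair and displays an independent Bernoulli value with unknown mean $q_j$, which may vary over time. Otherwise it displays $X$.

**Human Verification.** Verifier $i\in[N]$ checks a review of item $j$ in exponential time with rate $\mu_{ij}\ge0$, independently of its content. This reveals $X$ and whether the review was fair. Each queue is served in arrival order. Let $n_j(t)$ count the completed verifications of item $j$, and put

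$$\tau_m=\inf\{t:\min_j n_j(t)\ge m\},\qquad z^*(\mu)=\max_{x\ge0,\ \sum_jx_{ij}\le1}\ \min_j\sum_ix_{ij}\mu_{ij}.\tag{1}$$

Section 5 of the source paper assumes overload and treats the queues as never empty. We adopt this as the model: every queue has an unlimited backlog. Only our upper bounds need this assumption. The lower bounds use constant $q_j$, so they also hold with Poisson customer arrivals, which a policy in our model can simulate.

### 3.2 Policies and Objective

**Scheduling Policy.** A *preemptive* policy chooses effort shares $x_{ij}(t)\ge0$ with $\sum_jx_{ij}(t)\le1$. Pair $(i,j)$ then completes verifications with intensity $x_{ij}(t)\mu_{ij}$. Under a *non-preemptive* policy, a verifier who starts a review works only on it until it is finished. Idling is allowed in both cases. A policy is *informed* if it is given $\mu$, and *blind* otherwise.

**Regret.** If $\sigma_t(j)$ is the position of item $j$ at time $t$, then

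$$\mathrm{Reg}(T)=\mathbb E\int_0^T\Big(\max_\sigma\sum_j\alpha_{\sigma(j)}\beta_j-\sum_j\alpha_{\sigma_t(j)}\beta_j\Big)dt .$$

For $z>0$ and $0\le\nu\le Kz/N$, minimax regret is taken over all $\beta,\phi,q$ and all rates in

$$\mathcal M(z,\nu)=\{\mu:\ z^*(\mu)\ge z,\ \ \mu_{ij}\ge\nu\text{ for all }i,j\}.$$

Recall that $z_0=N\nu/K\le z$. We set $F(t,0)=t$ and $N/0=\infty$. The lower bounds allow a policy to know $z,\nu,T$ and $\phi$. Our blind policies use none of them.

**Position Weights.** With $\bar\alpha_k=\alpha_k-1/K$, define

$$w_-=K^2\min_{k<K}(\alpha_k-\alpha_{k+1}),\qquad w_+=\min\big\{\sqrt K\|\bar\alpha\|_2,\ \sqrt{\log 2K}\,\|\bar\alpha\|_1\big\}.$$

Lower bounds carry the factor $w_-$ and upper bounds carry $w_+$. For linear weights $\alpha_k\propto K+1-k$, we have $w_+\le1\le w_-$. The factors also match up to constants for $\alpha_k\propto k^{-\gamma}$ with fixed $0<\gamma<1/2$. They can be far apart for rapidly decaying weights. Throughout, $c$ and $C$ denote positive universal constants.

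## 4 Algorithms and Regret Bounds

### 4.1 Barrier Balancing Algorithm

**BB Scheduling Policy.** Barrier Balancing (BB) has a parameter $a>0$. It keeps the counts $n_j$ and scores $H_{ij}$, all initially zero. At time zero and after each completion, it solves the convex program

$$V(H,n)=\min_{y:\ y_i>\max_jH_{ij}}\Big\{\sum_iy_i+\max_j\Big(\sum_i\frac{a^2}{y_i-H_{ij}}-n_j\Big)\Big\}.\tag{2}$$

At a minimizer, put $v_{ij}=a^2/(y_i-H_{ij})$. The optimality conditions provide a probability vector $b$ on the items with

$$\sum_jb_jv_{ij}^2=a^2\quad\text{for every }i.\tag{3}$$

BB uses the shares $x_{ij}$ and score increments $h_{ij}$ given by

$$x_{ij}=\frac{b_jv_{ij}(v_{ij}+1)}{a(a+1)},\qquad h_{ij}=\frac{a^2}{v_{ij}(v_{ij}+1)}.\tag{4}$$

When verifier $i$ completes a review of item $j$, BB adds $1$ to $n_j$ and $h_{ij}$ to $H_{ij}$.

**Ranking Policy.** All our policies sort the items by the mean $\hat\beta_j$ of their verified true values, with $\hat\beta_j=1/2$ when $n_j=0$.

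### 4.2 Regret Analysis

**Theorem 1.** *For all $N,K$, every $\mu$ with $z^*>0$, every $a>0$ and every integer $m\ge1$, BB is a feasible blind preemptive policy, and*

$$\mathbb E\tau_m\le\Big(1+\frac1a\Big)\frac{m+2Na}{z^*}.$$

*The choice $a=\sqrt{m/(2N)}$ gives $(\sqrt m+\sqrt{2N})^2/z^*\le3(m+N)/z^*$.*

Although there are $NK$ unknown rates, the bound depends on neither $K$ nor the spread of the rates. The proof has two steps. The potential (2) never increases, so the scores cannot grow unless the smallest count grows. In expectation, a weighted sum of the scores grows at rate at least $az^*/(a+1)$.

Fractional effort is not essential. If all $\mu_{ij}\le1$, as under the source paper's overload assumption, it suffices to let a verifier return an unfinished review after one time unit. Theorem 1 then holds with $m+N$ in place of $m$ and $z^*/2$ in place of $z^*$ (Appendix A.1).

For regret we use *mixed BB*. Each verifier spreads half of its effort evenly over the items. The other half follows BB with $a=1$, updated only by the completions that this half produces.

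**Theorem 2.** *For every $\mu\in\mathcal M(z,\nu)$, an informed preemptive policy has regret at most $Cw_+F(T,z)$, and mixed BB satisfies*

$$\mathrm{Reg}(T)\le Cw_+\Big[F(T,z)+F\Big(T\wedge\frac Nz,\ z_0\Big)\Big].$$

*If any two qualities differ by at least $\delta$, and $T\ge1$, mixed BB also satisfies*

$$\mathrm{Reg}(T)\le\Delta+\frac{C\Delta}{z^*}\Big(\frac{\log(2KT)}{\delta^2}+N\Big),\tag{5}$$

*where $\Delta$ is the largest regret rate of any ranking.*

For comparison, suppose that adjacent gaps equal $\delta$ and unverified feedback identifies no item. Theorem 4 of the source paper then has leading order $\Delta K\log T/(\delta^2z^*)$. Given preemption, (5) removes the factor $K$ from this term and needs no rates.

### 4.3 Lower Bound

**Theorem 3.** *Let $N\le K$.*

*(a) Every policy, even an informed one, has regret at least $cw_-F(T,z)$ on some instance with $\mu\in\mathcal M(z,\nu)$.*

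*(b) Every blind policy has, on some such instance,*

$$\mathrm{Reg}(T)\ge cw_-\Big[F(T,z)+F\Big(T\wedge\frac Nz,\ z_0\Big)\Big].$$

*(c) For every blind policy and every integer $m\ge1$,*

$$\sup_{\mu:\,z^*>0}z^*\,\mathbb E\tau_m\ge\max\Big\{c(m+N),\ \frac{m+N-1}{1+N/\sqrt K}\Big\}.$$

The hard instances give each item one hidden expert among the verifiers. Before time $cN/z$, a constant fraction of these experts remain undiscovered. When $\nu=0$ and $w_\pm$ are of constant order, the minimax regret is $\Theta(\min\{T,\sqrt{T/z}+N/z\})$. At $T=N/z$, this is larger than the informed regret by a factor of order $\sqrt N$.

## 5 Verifiers without Preemption

We now consider the service discipline of DHE.

### 5.1 Probe-then-Commit Scheduling Policy

Let $g=\lceil K/N\rceil$, $p=\max\{2,\lceil\log NK\rceil\}$ and $L=2p$. The policy follows the standard explore-then-commit pattern.

1. Verifier $i$ visits the items cyclically, starting from item $(i-1)g+1$ modulo $K$. It checks one review per visit and stops after $L$ cycles.
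2. When all verifiers have stopped, let $1/\hat\mu_{ij}$ be the mean of the $L$ observed durations of pair $(i,j)$. Solve (1) for $\hat\mu$, obtaining shares $\hat x$ and value $\hat z$.
3. For $m=1,2,\dots$, verifier $i$ raises the number of reviews of each item $j$ that it has checked in this step to $\lceil m\hat x_{ij}\hat\mu_{ij}/\hat z\rceil$. It does not wait for the others.

### 5.2 Regret Upper Bound

**Theorem 4.** *Let $N\le K$. For every $\mu\in\mathcal M(z,\nu)$, this blind non-preemptive policy satisfies*

$$\mathrm{Reg}(T)\le Cw_+\Big[F(T,z)+\sqrt{\log K}\ F\Big(T\wedge\frac N{z_0},\ z_0\Big)\Big].$$

### 5.3 Lower Bound

Probing every pair looks wasteful. However, adaptive probing and deliberate idling can do little better.

**Theorem 5.** *Let $2\le N\le K$ and $K\ge48$. Every blind non-preemptive policy has, on some instance with $\mu\in\mathcal M(z,\nu)$,*

$$\mathrm{Reg}(T)\ge cw_-\Big[F(T,z)+F\Big(T\wedge\frac N{z_0},\ z_0\Big)\Big].$$

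*If $z_0T\le1$, the policy has regret at least $cw_-T$ on such an instance whose quality gaps are all at least $1/(320K)$. On that instance, an informed non-preemptive policy has regret at most $Cw_+\sqrt{T/z}$.*

Thus no blind non-preemptive policy has a sublinear guarantee that is uniform over all systems with $z^*\ge z$, even when the quality gaps are bounded below. For $\nu>0$ and $T\ge K/\nu$, the second term in the brackets equals $K/(\nu\sqrt N)$, however large $z$ is. The proof counts unsuccessful trials, each of which occupies a verifier for an expected time $1/\nu$.

## 6 Conclusion

Knowledge of the verification rates can be traded for the right to interrupt a verifier. With that right, unknown rates cost a learning period of order $N/z$. Without it, the period has order $K/\nu$, up to a logarithm. We have not closed the $\sqrt{\log K}$ gap between Theorems 4 and 5. Matching bounds for $N>K$, for rapidly decaying position weights, and for queues that may empty also remain open.

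## References

Anonymous. Online ranking with unfair feedback and human verification: Hierarchical elimination and regret bounds. Manuscript under review, n.d.

J.-Y. Audibert and S. Bubeck. Regret bounds and minimax policies under partial monitoring. *Journal of Machine Learning Research*, 11, 2010.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1), 2002.

J. Batson, D. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 41(6), 2012.

W. Choi, S. Bae, and D. Lee. Nonpreemptive scheduling while learning context-dependent service rates. arXiv:2609.37660, 2026.

T. Harada, S. Ito, and H. Sumita. Bandit max-min fair allocation. arXiv:2505.05169, 2025.

S. Krishnasamy, A. Arapostathis, R. Johari, and S. Shakkottai. On learning the $c\mu$ rule in single and parallel server networks. arXiv:1802.06723, 2018.

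A. Lindermayr, N. Megow, and M. Rapp. Speed-oblivious online scheduling: Knowing (precise) speeds is not necessary. arXiv:2302.00985, 2023.

N. Merlis, H. Richard, F. Sentenac, C. Odic, M. Molina, and V. Perchet. On preemption and learning in stochastic scheduling. *ICML*, 2023.

A. Rangi, L. Tran-Thanh, H. Xu, and M. Franceschetti. Saving stochastic bandits from poisoning attacks via limited data verification. *AAAI*, 2022.

Z. Yang, R. Srikant, and L. Ying. Learning while scheduling in multi-server systems with unknown statistics: MaxWeight with discounted UCB. *AISTATS*, 2023.

## A Proofs

### A.1 Proof of Theorem 1

**Feasibility.** The objective in (2) is convex and continuous. It tends to infinity at the boundary of its domain and as $y$ becomes unbounded, so a minimizer exists. There, zero is a convex combination of the gradients of the active functions in the maximum. Hence some probability vector $b$ satisfies $\sum_jb_ja^2/(y_i-H_{ij})^2=1$ for all $i$, which is (3). By Cauchy–Schwarz, $\sum_jb_jv_{ij}\le a$. Therefore

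$$\sum_jx_{ij}\le\frac{a^2+a}{a(a+1)}=1.$$

**The potential does not increase.** Suppose pair $(i,j)$ completes, and keep the old minimizer $y$. The difference $y_i-H_{ij}$ becomes

$$\frac{a^2}{v_{ij}}-\frac{a^2}{v_{ij}(v_{ij}+1)}=\frac{a^2}{v_{ij}+1}>0.$$

Thus $y$ stays feasible, and $a^2/(y_i-H_{ij})$ rises by exactly one. So does $n_j$. The objective at $y$ is unchanged, and its minimum cannot increase.

Initially, taking $y_i=a$ gives $V\le2Na$. Dropping the positive reciprocal terms in (2) shows that, at all times,

$$\sum_i\max_jH_{ij}\le\min_jn_j+2Na.\tag{6}$$

**The scores grow.** Let $\theta=\tau_m\wedge t$. By (4), $x_{ij}h_{ij}=b_ja/(a+1)$. The compensation formula for counting processes gives

$$\mathbb EH_{ij}(\theta)=\frac a{a+1}\,\mu_{ij}\,\mathbb E\int_0^\theta b_j(s)\,ds.$$

Let $x^*$ be optimal in (1). Multiply by $x^*_{ij}$ and sum. Since $\sum_ix^*_{ij}\mu_{ij}\ge z^*$, $\sum_jb_j=1$ and $\sum_jx^*_{ij}\le1$,

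$$\frac a{a+1}z^*\,\mathbb E\theta\le\mathbb E\sum_{i,j}x^*_{ij}H_{ij}(\theta)\le\mathbb E\sum_i\max_jH_{ij}(\theta)\le m+2Na.$$

Let $t\to\infty$. ∎

**The version with timeouts.** At each integer time, verifier $i$ draws item $j$ with probability $x_{ij}$ and attempts one review for at most one time unit. All successful pairs are updated together. Each raises its own reciprocal term and its item's count by one, so (6) still holds. An attempt succeeds with probability $1-e^{-\mu_{ij}}\ge\mu_{ij}/2$ when $\mu_{ij}\le1$. The smallest count overshoots $m$ by less than $N$. The last step above, with a sum over slots, gives the bound stated in Section 4.2.

### A.2 Proof of Theorem 2

**Lemma 1.** *Suppose that the scheduler ignores the contents of reviews and that $n_j(t)\ge M(t)+P_j(t)$ for all $j$. Here $M$ is a nondecreasing, nonnegative integer-valued process, and each $P_j$ is a Poisson process of rate at least $r\ge0$, independent of $M$. Assume that $M$ and the $P_j$ are determined by the service process. Let $\tau'_m$ be the first time $M\ge m$. Then*

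$$\mathrm{Reg}(T)\le Cw_+\sum_{m\ge1}m^{-3/2}\min\{T,\ m/r,\ \mathbb E\tau'_m\}.$$

*Proof.* Let $\eta=\beta-\hat\beta(t)$, and let $\sigma^*$ be an optimal ranking. Since $\sigma_t$ is optimal for $\hat\beta(t)$, the regret rate is at most

$$\sum_j(\bar\alpha_{\sigma^*(j)}-\bar\alpha_{\sigma_t(j)})\eta_j\le2\min\{\|\bar\alpha\|_2\|\eta\|_2,\ \|\bar\alpha\|_1\|\eta\|_\infty\}.\tag{7}$$

Given the service process, the verified values of item $j$ are independent $\mathrm{Ber}(\beta_j)$ variables. Apply Hoeffding's inequality and average over $P_j(t)$. With $s=M(t)+rt$ and $0<\epsilon\le1$,

$$\mathbb P(|\eta_j|\ge\epsilon\mid M)\le2\exp\big(-2M(t)\epsilon^2-rt(1-e^{-2\epsilon^2})\big)\le2e^{-s\epsilon^2/2}.$$

Integrating these tails gives $\mathbb E[\|\eta\|_2\mid M]\le C\sqrt{K/s}$ and, with a union bound, $\mathbb E[\|\eta\|_\infty\mid M]\le C\sqrt{\log(2K)/s}$. Also, (7) is at most $2\|\bar\alpha\|_1\le2w_+$. The conditional expected regret rate is therefore at most

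$$\frac{Cw_+}{\sqrt{1+s}}\le Cw_+\sum_{m\ge1}m^{-3/2}\,\mathbf 1\{m>M(t),\ m>rt\}.$$

Integrate over $[0,T]$ and apply Jensen's inequality to the minimum. ∎

We also use

$$\sum_{m\ge1}m^{-3/2}\min\{t,m/r\}\le5F(t,r).\tag{8}$$

For $rt<1$ the sum is at most $3t$. For $rt\ge1$, split it at $m=rt$.

*Proof of Theorem 2.* An informed policy uses the constant shares $x^*$. Lemma 1 with $M=0$ and $r=z$, followed by (8), gives its bound.

Under mixed BB, the even half produces Poisson counts of rate at least $z_0/2$, independently of the BB half. Let $M$ be the smallest count of the BB half. Theorem 1, applied to $\mu/2$, gives $\mathbb E\tau'_m\le(4m+8N)/z^*$. Now

$$\min\Big\{T,\frac{2m}{z_0},\frac{4m+8N}z\Big\}\le8\min\Big\{T,\frac mz\Big\}+8\min\Big\{T\wedge\frac Nz,\frac m{z_0}\Big\},$$

so Lemma 1 and (8) give the second bound.

For (5), take $m=\lceil2\log(2KT)/\delta^2\rceil$. Given the service process, the ranking at any time $t\ge\tau'_m$ is wrong with probability at most $2Ke^{-m\delta^2/2}\le1/T$. Hence $\mathrm{Reg}(T)\le\Delta(\mathbb E\tau'_m+1)$. ∎

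### A.3 Proof of Theorem 3

Let $J=\{1,\dots,\lceil K/2\rceil\}$. We couple runs by giving them the same internal randomness, displayed values and unit-rate Poisson clocks. The clock of pair $(i,j)$ advances at speed $x_{ij}\mu_{ij}$. The *effort* of $i$ on $j$ is $\int x_{ij}\,dt$.

**Lemma 2.** *Fix a policy, a finitely supported prior on $\mu$, a time $t\le T$ and an integer $k\ge1$. Suppose that for all $\beta,\phi,q$,*

$$\frac1{|J|}\sum_{j\in J}\mathbb P(n_j(t)\ge k)\le\frac34,\tag{9}$$

*where the probability includes the prior. Then $\mathrm{Reg}(T)\ge cw_-t/\sqrt k$ on some instance with $\mu$ in the support and all quality gaps at least $1/(80K\sqrt k)$.*

*Proof.* Let $\delta=1/(80\sqrt k)$, draw independent uniform signs $\xi_j$, and put

$$\beta_j=\tfrac12+\xi_j\delta(1+j/K)\quad(j\in J),\qquad\beta_j=\tfrac12+\delta(K-j)/K\quad(j\notin J).$$

All gaps are at least $\delta/K$. Gaps between $J$ and its complement are at least $\delta/2$.

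Set $\phi_j=1/2$ and $q_j=1-\beta_j$. Every displayed value $Y$ is then a fair coin. Given $Y=1$, the review is fair with probability $\beta_j$. Given $Y=0$, it is fair with probability $1-\beta_j$. We can therefore generate a verification outcome from two fresh $\mathrm{Ber}(\beta_j)$ variables $Z,Z'$: the review is fair if $Z=Y$, and otherwise it is unfair with true value $Z'$.

Fix $j\in J$ and the other signs. The two possible values of $\beta_j$ lie in $[1/4,3/4]$ and differ by at most $4\delta$, so their Bernoulli KL divergence is at most $256\delta^2/3$. By Pinsker's inequality, the first $2(k-1)$ variables of item $j$ can be coupled under the two signs to disagree with probability at most $10\delta\sqrt k=1/8$. Share all other randomness, including $\mu$.

If these variables agree and $n_j(t)<k$ in either run, the runs coincide on $[0,t]$. At each such time, each item outside $J$ is ordered wrongly relative to $j$ in exactly one of the two runs. Averaging over the signs, the expected number of wrongly ordered pairs between $J$ and its complement is at least

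$$\frac{K-|J|}2\sum_{j\in J}\Big(\mathbb P(n_j(t)<k)-\frac18\Big)\ge\frac{|J|(K-|J|)}{16}\ge\frac{K^2}{72}.$$

Sorting by adjacent transpositions swaps each wrongly ordered pair once. No swap decreases the reward, and each of the counted pairs gains at least $(w_-/K^2)(\delta/2)$. The average regret is thus at least $w_-\delta t/144$, and some instance attains the average. ∎

We will repeatedly use $t/\sqrt{1+rt}\ge F(t,r)/\sqrt2$ and $F(\epsilon t,r)\ge\epsilon F(t,r)$ for $0<\epsilon\le1$.

**Part (a).** Take $\mu_{ij}=Kz/N$ for all pairs, so that $z^*=z$. The expected number of completions by time $T$ is at most $KzT$. By Markov's inequality, (9) holds for $t=T$ and $k=\lceil4zT\rceil$. Apply Lemma 2. The prior is a single matrix, so the policy may know it.

**Part (b).** Let $D=\lceil2K/N\rceil\le3K/N$ and $\lambda=Dz$. Choose an expert map $e:[K]\to[N]$ uniformly among the maps that give each verifier at most $D$ items. Set

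$$\mu_{ij}=\nu+\lambda\mathbf 1\{i=e_j\}.$$

Giving each item a share $1/D$ of its expert shows that $\mu\in\mathcal M(z,\nu)$. Generate completions from separate clocks for the two summands, and call them *ordinary* and *extra*.

Fix $j$ and condition on all other experts. Fewer than $N/2$ verifiers already have $D$ items, so $e_j$ is uniform on a set $A$ with $|A|>N/2$. Consider the reference run in which the extra completions of $j$ are suppressed. It does not depend on $e_j$. Let $s_i$ be the effort of $i$ on $j$ in this run, stopped at time $t$ or when the total effort on $j$ reaches $B=N/(8\lambda)$, whichever comes first.

The real run follows the reference run until the effort of $e_j$ on $j$ reaches an independent $\mathrm{Exp}(\lambda)$ variable. This happens before the stopping point with probability at most

$$\mathbb E\,\frac1{|A|}\sum_{i\in A}\lambda s_i\le\frac{2\lambda B}N=\frac14.$$

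At most $Nt/B$ items receive more than $B$ effort by time $t$. Hence the expected fraction of $J$ with an extra completion by then is at most

$$\frac14+\frac{2Nt}{KB}\le\frac14+\frac{48zt}N\le\frac12\qquad\text{for }t=T\wedge\frac N{192z}.$$

The expected number of ordinary completions is at most $N\nu t=Kz_0t$. With $k=\lfloor8z_0t\rfloor+1$, the expected fraction of $J$ with at least $k$ of them is at most $1/4$. Thus (9) holds, and Lemma 2 gives regret at least $cw_-F(T\wedge \frac Nz,z_0)$. The larger of this bound and the bound in (a) is at least half their sum.

**Part (c).** For the matrix in (a), the total completion intensity is at most $Kz$, so $z^*\mathbb E\tau_m\ge m$. The construction in (b) with $\nu=0$ gives $\mathbb P(\tau_1>N/(192z))\ge1/2$ under the prior. Thus $z^*\mathbb E\tau_m\ge N/384$ for some matrix. Together these prove the first bound.

For the second, draw the $e_j$ independently and uniformly, and put $\mu_{ij}=\mathbf 1\{i=e_j\}$. Then $1/z^*$ is the largest number of items assigned to one verifier. These $N$ loads have mean $K/N$ and total variance at most $K$, so

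$$\mathbb E[1/z^*]\le K/N+\sqrt K.$$

We may assume that $\mathbb E\tau_m<\infty$ for all these matrices. The effort on $j$ in its reference run is then almost surely unbounded, since otherwise $j$ would have positive probability of never being verified. When this effort reaches $u=\sum_is_i$, the real run has had no completion of $j$ with probability

$$\mathbb E\,\frac1N\sum_ie^{-s_i}\ge e^{-u/N}.$$

So the first completion of each item takes expected effort at least $N$. Each later one takes expected effort at least $1$. The total effort by time $\tau_m$ is at most $N\tau_m$, which gives $\mathbb E\tau_m\ge K(m+N-1)/N$ under the prior. Under the same prior, $\mathbb E\tau_m$ is at most the supremum in (c) times $\mathbb E[1/z^*]$. The second bound follows. ∎

### A.4 Proof of Theorem 4

If $\nu=0$, the claim follows from $\mathrm{Reg}(T)\le2w_+T$. Let $\nu>0$.

Suppose that each of $Y_1,\dots,Y_N$ is a sum of independent exponential variables with rates at least $\nu$. Since $-\log(1-u)\le2u$ on $[0,1/2]$, we have $\mathbb Ee^{\nu Y_i/2}\le e^{\nu\mathbb EY_i}$. Jensen's inequality gives

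$$\mathbb E\max_iY_i\le2\max_i\mathbb EY_i+\frac{2\log N}\nu.\tag{10}$$

Note that $1/\nu\le1/z_0$, $g/\nu\le2/z_0$ and $K/\nu=N/z_0$.

**Probing.** Divide each verifier's visits into consecutive blocks of length $g$. The $\ell$-th blocks of all verifiers together cover $Ng\ge K$ consecutive residues, and hence every item. If $m\le NL/2$, then $mg\le KL$, and (10) gives

$$\mathbb E\tau_m\le(4m+2\log N)/z_0.\tag{11}$$

By (10) again, the whole probing step takes expected time at most $CNL/z_0$.

**Estimation.** Write $\hat\mu_{ij}=\mu_{ij}/U_{ij}$, where each $U_{ij}$ is the mean of $L=2p$ unit exponentials. Then

$$\mathbb EU_{ij}^p=\prod_{l=0}^{p-1}\frac{L+l}L\le(3/2)^p,\qquad\mathbb EU_{ij}^{-p}=\prod_{l=1}^p\frac L{L-l}\le2^p.$$

Let $\rho=\max U_{ij}/\min U_{ij}$. Since $p\ge2$, Hölder's inequality gives

$$\mathbb E\rho\le\|\max U_{ij}\|_p\,\|\max U_{ij}^{-1}\|_p\le3(NK)^{2/p}\le3e^2.$$

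**Commitment.** Once all verifiers finish stage $m$, every item has at least $m$ verifications. Moreover, $\hat z\ge z/\max U_{ij}$. Given the probes, the expected time that verifier $i$ needs for stages $1$ to $m$ is

$$\sum_j\frac{\lceil m\hat x_{ij}\hat\mu_{ij}/\hat z\rceil}{\mu_{ij}}\le\frac{m\rho}z+\frac K\nu.$$

Applying (10) conditionally and adding the probing time gives, for all $m$,

$$\mathbb E\tau_m\le C(m/z+NL/z_0).\tag{12}$$

**Regret.** Use (11) for $m\le NL/2$ and (12) otherwise. In both cases,

$$T\wedge\mathbb E\tau_m\le C\Big[\min\Big\{T,\frac mz\Big\}+\min\Big\{T,\frac{NL}{z_0},\frac m{z_0}\Big\}+\min\Big\{T,\frac{\log N}{z_0}\Big\}\Big].$$

Apply Lemma 1 with $M=\min_jn_j$ and $r=0$, and then (8):

$$\mathrm{Reg}(T)\le Cw_+\Big[F(T,z)+F\Big(T\wedge\frac{NL}{z_0},z_0\Big)+\Big(T\wedge\frac{\log N}{z_0}\Big)\Big].$$

Put $T_0=T\wedge \frac N{z_0}$. The middle term equals $F(T_0,z_0)$ if $T\le N/z_0$. Otherwise it is at most $\sqrt{NL}/z_0=\sqrt L\,F(T_0,z_0)$. The last term is at most $\min\{T_0,L/z_0\}\le\sqrt L\,F(T_0,z_0)$. Finally, $L\le C\log K$. ∎

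### A.5 Proof of Theorem 5

Draw the experts $e_j\in[N]$ independently and uniformly. Put $\mu_{ij}=Kz$ if $i=e_j$, and $\mu_{ij}=\nu$ otherwise. Giving each item a share $1/K$ of its expert shows that $\mu\in\mathcal M(z,\nu)$.

Call a review *slow* if it is started by a verifier who is not its item's expert. Each verifier completes slow reviews with intensity at most $\nu$. Without preemption, it has at most one started review unfinished. Therefore

$$\mathbb E[\text{number of slow reviews started by time }t]\le N+N\nu t.\tag{13}$$

Fix $j$ and condition on the other experts. Order simultaneous starts by verifier index. Consider the reference run in which every verifier has rate $\nu$ on $j$. It does not depend on $e_j$, and it coincides with the real run up to and including the expert's first start on $j$. The first $k$ starts on $j$ involve at most $k$ verifiers. Hence the expert makes one of them with probability at most $k/N$.

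If the expert makes none of them and $n_j(t)\ge k$, then $k$ slow reviews of $j$ have been started by time $t$. Markov's inequality and (13) give

$$\frac1{|J|}\sum_{j\in J}\mathbb P(n_j(t)\ge k)\le\frac kN+\frac{2N}{Kk}+\frac{2z_0t}k.\tag{14}$$

Choose

$$t=T\wedge\frac N{48z_0},\qquad k=\max\{\lceil16N/K\rceil,\ \lceil16z_0t\rceil\}.$$

Since $K\ge48$ and $N\ge2$, we have $k\le\lceil N/3\rceil\le N/2$. So (14) is at most $\frac12+\frac18+\frac18=\frac34$. Since $N\le K$, we also have $k\le16(1+z_0t)$. Lemma 2 yields an instance with

$$\mathrm{Reg}(T)\ge\frac{cw_-t}{\sqrt{1+z_0t}}\ge c'w_-F\Big(T\wedge\frac N{z_0},z_0\Big)$$

for a universal $c'>0$. Combining this with Theorem 3(a) proves the first claim.

If $z_0T\le1$, then $F(T\wedge \frac N{z_0},z_0)=T$ and $k\le16$. The instance from Lemma 2 therefore has regret at least $c'w_-T$ and gaps at least $1/(320K)$.

On this instance, an informed policy lets each expert choose its next item uniformly among its own items. This is non-preemptive. All of an expert's own items have rate $Kz$, so by thinning each count is a Poisson process of rate at least $z$. Lemma 1 and (8) bound the regret by $Cw_+\sqrt{T/z}$. ∎
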